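# A Short Proof of the Asymptotic Normality of the Posterior Bayes Factor for Two High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** The posterior Bayes factor can serve as a test statistic when the dimension is too large for the likelihood ratio. For two normal samples with a common covariance matrix that has no dominant eigenvalue, Jiang and Xu stated that its standardized logarithm, under a particular inverse Wishart prior, is asymptotically normal. In this paper, we give a short proof in the same setting. One integral identity and one scalar inequality reduce the statistic to that of Bai and Saranadasa, and Lyapunov's theorem completes the argument. The null limit is obtained with no restriction on the ratio of dimension to sample size. Under local alternatives, the same argument gives the limit under a size condition on the mean difference, which we show to be necessary as well. The size condition printed by Jiang and Xu appears to lack a square, and an example shows that it is insufficient. Thus, the proof covers every case in which their theorem is true.

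**Keywords:** high dimension; two-sample problem; posterior Bayes factor; asymptotic normality

**MSC:** 62H15

## 1. Introduction

Likelihood ratio methods for comparing normal means require an invertible sample covariance matrix. They are unavailable when there are more variables than observations, and they lose power well before that point [1]. One remedy is to average the likelihood instead of maximizing it. For two models with likelihoods $L_0,L_1$ and priors $\pi_0,\pi_1$, Aitkin [2] averages each likelihood over its own posterior, which gives the posterior Bayes factor

$$
\mathrm{PB}=\frac{\int L_1^2\,\mathrm d\pi_1\big/\int L_1\,\mathrm d\pi_1}{\int L_0^2\,\mathrm d\pi_0\big/\int L_0\,\mathrm d\pi_0}.
$$

Jiang and Xu [3] apply it to the high dimensional two-sample problem. Their main result, Theorem 1 of [3], gives the limiting distribution of $\ln\mathrm{PB}$ under the null hypothesis and under local alternatives. The purpose of this article is to simplify its proof.

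Many tests for this problem are built on a quadratic form in the difference of the sample means. Bai and Saranadasa [1] use the squared Euclidean norm, centered by the trace of the sample covariance matrix. In [4], a modified statistic is shown to be asymptotically normal with no explicit relation between dimension and sample size. Nonrandom weight matrices are treated in [5]. Ridge weights are studied in [6], where it is observed that the procedure of [1] is recovered as the ridge parameter tends to infinity. Closest to our viewpoint, ref. [7] notes that very strong regularization, of the kind used in [3], makes the weight matrix asymptotically a multiple of the identity. It also reports matching values of the statistics of [1] and [3] on real data, and it develops a different test with diagonal weights.

To our knowledge, the argument in [3] is the only earlier proof of the theorem. It expands two logarithms and estimates the remainders by fourth moments, separately under each hypothesis. It then uses a central limit theorem with random weights, a matrix moment calculation for the estimated centering, and a conditional variance calculation for the alternative.

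None of these steps is needed. We write the logarithm of the posterior Bayes factor exactly as an average of quadratic forms, and compare it with the statistic of [1] before any probability is used. Both hypotheses are handled together, and the independence of the sample means and the sample covariance matrix plays no role.

Several ingredients are known. The closeness of the weight matrix to a multiple of the identity, its effect on the normalizer, and the control of the largest sample eigenvalue through the trace appear in [3] (see (A3), (A4) and (A6) there). The limit of the unweighted statistic is due to [1]. The integral identity is a rank-one case of the standard formula for differentiating a log-determinant. All of these are proved below.

One point in the statement of [3] must be corrected. Its second part assumes $\delta^T\delta/\mathrm{tr}\Sigma^2=O(1)$, where $\delta$ is the mean difference, and is false under that assumption. The proof in [3] actually uses $(\delta^T\delta)^2/\mathrm{tr}\Sigma^2=O(1)$. Our theorem contains this corrected version and identifies the exact condition.

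Section 2 gives the reduction and the limit theorems. Section 3 gives the counterexample, and Section 4 contains concluding remarks. The proofs are collected in Appendix A.

## 2. Limit Theory for the Posterior Bayes Factor

Consider independent random samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. The null hypothesis is $H_0:\delta=0$, where $\delta=\mu_1-\mu_2$. All parameters may depend on $n=n_1+n_2$, and limits are taken as $n\to\infty$.

Let $\bar X,\bar Y$ be the sample means, $S_n$ the pooled sample covariance matrix, and $W=(n-2)S_n$. With $\lambda_1(\cdot)$ denoting the largest eigenvalue, put

$$
U=\sqrt{\frac{n_1n_2}{n}}(\bar X-\bar Y),\quad \theta=\sqrt{\frac{n_1n_2}{n}}\,\delta,\quad Q=\|U\|^2,\quad \lambda=\lambda_1(W),\quad \sigma=\sqrt{\mathrm{tr}\Sigma^2}.
$$

Then $U\sim N_p(\theta,\Sigma)$, and $W$ is Wishart with $n-2$ degrees of freedom and scale $\Sigma$. Since $W$ has rank at most $n-2$,

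$$
\mathrm{tr}S_n\le\lambda\le n\,\mathrm{tr}S_n. \tag{1}
$$

The priors are those of [3]. The means have flat priors. The matrix $\Sigma$ has an inverse Wishart prior with scale $k^{-1}\mathrm I_p$, with $m+1$ degrees of freedom under $H_0$ and $m+2$ under the alternative. Here

$$
k=\frac{\rho}{\lambda},\qquad \rho=\frac{\varepsilon_n}{np},
$$

for positive constants $\varepsilon_n\to0$. About $m$ we use only that $m\ge0$. The statistic of [3] (Equation (7) there) is given by

$$
L:=2\ln\mathrm{PB}+p\ln2=(m+2n)\ln\Big[1+U^T\big(\tfrac1{2k}\mathrm I_p+W\big)^{-1}U\Big]-(m+n)\ln\Big[1+U^T\big(\tfrac1k\mathrm I_p+W\big)^{-1}U\Big].
$$

Its weight matrix is $B=b(W)$, where the function

$$
b(x)=\frac{2k(m+2n)}{1+2kx}-\frac{k(m+n)}{1+kx}
$$

acts on eigenvalues. Writing $\mathrm{tr}(B\Sigma)^2$ for the trace of $(B\Sigma)^2$, the quantity to be studied is

$$
T_n=\frac{2\ln\mathrm{PB}+p\ln2-\mathrm{tr}(BS_n)-\theta^TB\theta}{\sqrt{2\,\mathrm{tr}(B\Sigma)^2}}. \tag{2}
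$$

This is the left side of (20) in [3], and under $H_0$ it is the left side of (19) there.

The reduction rests on two observations. First, let $A$ be positive definite and $a=U^TA^{-1}U$. The Sherman–Morrison formula gives $U^T(A+sUU^T)^{-1}U=a/(1+sa)$, whose integral over $0\le s\le1$ is $\ln(1+a)$. Applying this to both logarithms in $L$, we obtain

$$
L=\int_0^1U^T\,b(W+sUU^T)\,U\,\mathrm ds. \tag{3}
$$

Second, let $\kappa=b(0)=k(m+3n)$ and $w=2(m+2n)/(m+3n)$, so that $0<w<2$. For $x\ge0$,

$$
1-\frac{b(x)}{\kappa}=\frac{kx}{1+kx}\Big(1+\frac{w}{1+2kx}\Big)\in[0,\,3kx]. \tag{4}
$$

By (3), the whole of (2) is expressed through $b$, and (4) bounds the cost of replacing $b$ by the constant $\kappa$. Define

$$
N_n=\frac{L-\mathrm{tr}(BS_n)-\theta^TB\theta}{\kappa},\qquad M_n=Q-\mathrm{tr}S_n-\|\theta\|^2.
$$

Up to a constant factor, $M_n$ is the centered statistic of [1]. The following comparison is deterministic.

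**Lemma 1.** *If $\rho<1/3$, then*

$$
|N_n-M_n|\le3k\big(\lambda+Q+\|\theta\|^2\big)^2
\qquad\text{and}\qquad
1-3\rho\le\frac{\sqrt{\mathrm{tr}(B\Sigma)^2}}{\kappa\sigma}\le1.
$$

We use three conditions:

$$
\lambda_1(\Sigma)/\sigma\to0, \tag{C1}
$$

$$
\theta^T\Sigma\theta/\sigma^2\to0, \tag{C2}
$$

$$
k\|\theta\|^4/\sigma\xrightarrow{P}0. \tag{C3}
$$

Condition (C1) is (13) of [3], and (C2) is the local alternative (14) of [3]. Condition (C3) takes the place of the size condition (15) there.

**Theorem 1.** *Assume (C1).*

1. *Under $H_0$, $T_n\xrightarrow{d}N(0,1)$.*
2. *Under (C2) and (C3), $T_n\xrightarrow{d}N(0,1)$.*

*Moreover, (C3) holds whenever*

$$
\varepsilon_n\,\frac np\,\frac{(\delta^T\delta)^2}{\sigma\,\mathrm{tr}\Sigma}\to0, \tag{5}
$$

*and in particular whenever $n=O(p)$ and $(\delta^T\delta)^2/\mathrm{tr}\Sigma^2=O(1)$.*

The further assumptions of [3], namely $p/n\to c\in(0,\infty)$, $n_1/n\to\tau\in(0,1)$ and $m=O(n)$, are not needed in parts 1 and 2. The next result is not used in the proof of Theorem 1. It shows that (C3) cannot be weakened.

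**Theorem 2.** *Assume (C1) and (C2). If $T_n\xrightarrow{d}N(0,1)$, then (C3) holds.*

The test of [3] rejects $H_0$ when $T_{\mathrm{PB}}\ge z_{1-\alpha}$, where $z_{1-\alpha}$ is the standard normal quantile and

$$
T_{\mathrm{PB}}=\frac{L-\mathrm{tr}(BS_n)}{\sqrt{2\hat v}},\qquad \hat v=\mathrm{tr}(BS_n)^2-\frac{[\mathrm{tr}(BS_n)]^2}{n-2}.
$$

Its level and power follow from Theorem 1 and the consistency of the variance estimator of [1].

**Corollary 1.** *Assume $p/n\to c\in(0,\infty)$, $n_1/n\to\tau\in(0,1)$ and (C1)–(C3). Then*

$$
\Pr(T_{\mathrm{PB}}\ge z_{1-\alpha})-\Phi\Big(\frac{\|\theta\|^2}{\sqrt2\,\sigma}-z_{1-\alpha}\Big)\to0.
$$

*In particular, the rejection probability under $H_0$ tends to $\alpha$.*

## 3. A Counterexample

In this section, we show that the printed condition $\delta^T\delta/\mathrm{tr}\Sigma^2=O(1)$ cannot replace (C3). Let $n$ be even, $n_1=n_2=n/2$, $p=n$ and $m=2n$. For $t=t_n\ge1$, take

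$$
\Sigma=\mathrm{diag}(t,\ldots,t,n^{-2}),\qquad \delta=(0,\ldots,0,t\sqrt n)^T.
$$

Then $\sigma^2\sim nt^2$, $\lambda_1(\Sigma)=t$, $\theta^T\Sigma\theta=t^2/4$ and $\delta^T\delta/\sigma^2\to1$. Hence all of the conditions (12)–(15) of [3] hold. On the other hand, $\|\theta\|^2=n^2t^2/4$, so

$$
\frac{k\|\theta\|^4}{\sigma}=(1+o(1))\,\frac{\varepsilon_nn^{3/2}t^3}{16\lambda}. \tag{6}
$$

We consider two choices.

1. For an arbitrary sequence $\varepsilon_n\to0$, take $t^2=n/\varepsilon_n$. The numerator in (6) is $n^{5/2}t$, while $\lambda\le\mathrm{tr}W=O_P(n^2t)$ by Markov's inequality.
2. For the choice $\varepsilon_n=1/\ln n$ made in Section 3 of [3], take $t=1$, so that $\Sigma\le\mathrm I_p$. The expected largest singular value of an $r\times p$ matrix of independent $N(0,1)$ entries is at most $\sqrt r+\sqrt p$ [8]. Hence $\lambda=O_P(n)$, while the numerator in (6) is $n^{3/2}/\ln n$.

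In both cases, (6) tends to infinity in probability. By Theorem 2, $T_n$ does not converge to $N(0,1)$.

## 4. Conclusions

With the prior of [3], and under (C1)–(C3), the standardized logarithm of the posterior Bayes factor differs from the standardized Bai–Saranadasa statistic by $o_P(1)$. Its asymptotic normality therefore needs only a deterministic comparison and the classical central limit theorem. The null part of Theorem 1 of [3] holds under fewer assumptions than were imposed there. Given (C1) and (C2), the second part holds exactly when (C3) does.

## Appendix A. Proof

**Proof of Lemma 1.** Write $N_n=M_n-D+F$, where

$$
D=Q-L/\kappa,\qquad F=\mathrm{tr}\big[(\mathrm I_p-B/\kappa)(S_n+\theta\theta^T)\big].
$$

For $0\le s\le1$, the eigenvalues of $W+sUU^T$ lie in $[0,\lambda+Q]$. So (3) and (4) give $0\le D\le3k(\lambda+Q)Q$. Likewise, (4) gives $(1-3\rho)\mathrm I_p\le B/\kappa\le\mathrm I_p$, and with (1),

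$$
0\le F\le3\rho\big(\lambda+\|\theta\|^2\big). \tag{A1}
$$

Since $\rho=k\lambda$, the first assertion follows. For the second, note that

$$
0\le(1-3\rho)\Sigma\le\Sigma^{1/2}(B/\kappa)\Sigma^{1/2}\le\Sigma.
$$

The ordered eigenvalues satisfy the same inequalities, and we sum their squares. □

**Proof of Theorem 1.** Under $H_0$, conditions (C2) and (C3) are trivial, so part 1 is a case of part 2.

Let $Z=U-\theta$, and let $\gamma_1,\ldots,\gamma_p$ be the eigenvalues of $\Sigma$. Then $\|Z\|^2-\mathrm{tr}\Sigma=\sum_i\gamma_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. This sum has variance $2\sigma^2$, and it satisfies Lyapunov's condition because $\sum_i\gamma_i^3/\sigma^3\le\lambda_1(\Sigma)/\sigma\to0$. The variable $\mathrm{tr}S_n$ is distributed as the average of $n-2$ independent copies of $\|Z\|^2$, so $\mathrm{tr}S_n=\mathrm{tr}\Sigma+o_P(\sigma)$. Also, $\theta^TZ\sim N(0,\theta^T\Sigma\theta)$ is $o_P(\sigma)$ by (C2). Therefore,

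$$
\frac{M_n}{\sqrt2\,\sigma}=\frac{\|Z\|^2-\mathrm{tr}S_n+2\theta^TZ}{\sqrt2\,\sigma}\xrightarrow{d}N(0,1). \tag{A2}
$$

Because $\sigma\le\mathrm{tr}\Sigma\le\sqrt p\,\sigma$, we have $\mathrm{tr}S_n/\mathrm{tr}\Sigma\xrightarrow{P}1$, and (1) yields

$$
\frac{\mathrm{tr}\Sigma}{\lambda}=O_P(1),\qquad k\lambda^2=\rho\lambda\le\frac{\varepsilon_n\mathrm{tr}S_n}{p}=o_P(\sigma). \tag{A3}
$$

Since $\mathrm EQ=\mathrm{tr}\Sigma+\|\theta\|^2$, Markov's inequality and (A3) give $Q/(\lambda+\|\theta\|^2)=O_P(1)$. By Lemma 1, (A3) and (C3),

$$
|N_n-M_n|\le O_P(1)\big(k\lambda^2+k\|\theta\|^4\big)=o_P(\sigma).
$$

Lemma 1 also gives $T_n=(1+O(\rho))N_n/(\sqrt2\,\sigma)$, so (A2) proves $T_n\xrightarrow{d}N(0,1)$.

Finally, $k=O_P(\rho/\mathrm{tr}\Sigma)$ by (A3), and $\|\theta\|^2\le n\,\delta^T\delta$. Hence (5) implies (C3). The stated special case of (5) follows from $\mathrm{tr}\Sigma\ge\sigma$. □

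**Proof of Theorem 2.** Relations (A1)–(A3) were obtained without (C3). Take $n$ so large that $\rho\le1/60$. By (4), $1-b(x)/\kappa\ge kx/(2+kQ)$ for $0\le x\le\lambda+Q$. Hence (3) gives

$$
D\ge\int_0^1\frac{k\,U^T(W+sUU^T)U}{2+kQ}\,\mathrm ds\ge\frac{kQ^2}{4+2kQ}\ge\frac{\min(kQ^2,Q)}{6}. \tag{A4}
$$

By (A2), $Q-\|\theta\|^2=\mathrm{tr}\Sigma+O_P(\sigma)$, and $\mathrm{tr}\Sigma/\sigma\ge\sigma/\lambda_1(\Sigma)\to\infty$. So the event $\Omega_n=\{Q\ge\|\theta\|^2+\sigma\}$ has probability tending to one.

If $Q\le30\lambda$, then $3\rho Q\le90\rho\lambda$. Otherwise $kQ>30\rho$, and (A4) gives $D\ge30\rho Q/(4+60\rho)\ge6\rho Q$. In either case, (A1) shows that $F\le93\rho\lambda+D/2$ on $\Omega_n$. Put

$$
G_n=\frac{M_n+93\rho\lambda}{\sqrt2\,\sigma},\qquad J_n=\frac{N_n}{\sqrt2\,\sigma}.
$$

Then $G_n-J_n\ge D/(2\sqrt2\,\sigma)\ge0$ on $\Omega_n$. Both sequences converge in distribution to $N(0,1)$: the first by (A2) and (A3), and the second by the hypothesis and Lemma 1. Consequently,

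$$
\mathrm E|\arctan G_n-\arctan J_n|\le\mathrm E\arctan G_n-\mathrm E\arctan J_n+2\pi\Pr(\Omega_n^c)\to0.
$$

Both sequences are tight, so $G_n-J_n\xrightarrow{P}0$, and thus $D=o_P(\sigma)$. On $\Omega_n$, (A4) gives $6D/\sigma\ge\min(k\|\theta\|^4/\sigma,\,1)$. This proves (C3). □

**Proof of Corollary 1.** We use the following result of [1]. For normal samples with $p/n\to c\in(0,\infty)$, $n_1/n\to\tau\in(0,1)$ and (C1),

$$
\sigma^{-2}\Big[\mathrm{tr}S_n^2-\frac{(\mathrm{tr}S_n)^2}{n-2}\Big]\xrightarrow{P}1. \tag{A5}
$$

Let $d\in\mathbb R^{n-2}$ list the nonzero eigenvalues of $S_n$, padded with zeros, and put $d_i'=d_i\,b((n-2)d_i)/\kappa$. Let $\Pi$ be the orthogonal projection that subtracts from a vector the mean of its coordinates. The bracket in (A5) equals $\|\Pi d\|^2$, and $\hat v=\kappa^2\|\Pi d'\|^2$. By (4), (1) and (A3),

$$
\big|\,\|\Pi d'\|-\|\Pi d\|\,\big|\le\|d'-d\|\le3\rho\,\mathrm{tr}S_n\le3\rho\lambda=o_P(\sigma).
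$$

Hence $\sqrt{\hat v}/(\kappa\sigma)\xrightarrow{P}1$. Together with Lemma 1 and $\theta^TB\theta=(1+O(\rho))\kappa\|\theta\|^2$, this gives

$$
T_{\mathrm{PB}}=(1+o_P(1))\Big[T_n+(1+O(\rho))\frac{\|\theta\|^2}{\sqrt2\,\sigma}\Big].
$$

By Theorem 1, the assertion holds along every subsequence on which $\|\theta\|^2/\sigma$ converges in $[0,\infty]$. It therefore holds along the whole sequence. □
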